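# Convergence to saddle points of Levenberg-Marquardt and steepest descent methods with generalized regularization terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing the $L_2$ regularization of a descent method by another norm gives Levenberg-Marquardt methods (LMMs) with sparse steps, greedy coordinate descent and scaled sign descent. Their global convergence theorems guarantee only stationarity. The Euclidean gradient method with small steps also avoids strict saddle points from almost every initial point.

We prove that this property fails for every polyhedral norm on $\mathbb{R}^n$ with $n\ge4$. There is an open set of nonsingular indefinite Hessians such that, for every sufficiently small step size, steepest descent with ties broken by vertices converges to the saddle point from an open set. That set depends on the step size. The same happens for LMMs applied to a single quadratic equation. Conversely, on a compact level set of a sufficiently smooth function, a strongly convex regularization term of quadratic growth and sufficient weight avoids nondegenerate saddle points from almost every initial point. This term may be nonsmooth. For $n\ge4$, steepest descent in the $L_p$ norm has this avoidance property for all small step sizes if and only if $1<p\le2$.

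**Keywords:** Nonlinear equation; Levenberg-Marquardt method; Steepest descent; Polyhedral norm; Saddle point

## 1. Introduction

Let $F:\mathbb{R}^n\to\mathbb{R}^m$ be smooth. We are concerned with methods that solve

$$F(x)=0 \tag{1}$$

by decreasing the merit function $\phi(x):=\frac12\|F(x)\|^2$. Ariizumi, Yamakawa and Yamashita [1] proposed a Levenberg-Marquardt method (LMM) with the subproblem

$$\underset{d\in\mathbb{R}^n}{\text{minimize}}\quad \|F'(x^k)d+F(x^k)\|^2+\mu_k\psi(d), \tag{2}$$

where $\psi$ is comparable to a power of the Euclidean norm. Their main example is the $L_1$ norm, which gives sparse steps when $m\ll n$. Their global convergence theorem states that accumulation points of bounded sequences are stationary for $\phi$, and they left open the search for better regularization terms. A Newton method with elastic net regularization was later studied in [2].

The same idea applied to a linear model gives steepest descent in a general norm. This is greedy (Gauss–Southwell) coordinate descent for the $L_1$ norm [3], scaled sign descent for the $L_\infty$ norm, and spectral descent for the matrix operator norm [4, 5].

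A stationary point may be a saddle point. In the Euclidean case this is usually harmless, because the gradient method converges to a strict saddle point only from a null set of initial points [6, 7]. Similar theorems hold for cyclic coordinate descent and mirror descent [7], randomized coordinate descent [8], prox-linear methods [9], and gradient methods with a smooth nonlinear preconditioner [10]. These results do not cover polyhedral norms, whose iteration maps are discontinuous. Sign-type methods are known to fail on nonsmooth convex functions [11, 12]. To our knowledge, it has not been decided whether greedy coordinate descent or scaled sign descent avoids the saddle points of smooth functions.

We show that saddle point avoidance depends on the regularization term.

- **Every polyhedral norm in dimension at least four fails** (Theorem 1). For an open set of Hessians and every small step size, a nondegenerate saddle point attracts an open set, provided that ties are broken by vertices. The set we construct becomes thinner as the step size decreases.
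- **Failure can be likely.** For a suitable singular indefinite quadratic form, greedy coordinate descent with its standard step size converges to a strict saddle point from a Gaussian initial point with probability arbitrarily close to one (Corollary 1). Spectral descent also fails, at nonisolated strict saddle points (Corollary 2).
- **LMMs fail on a single quadratic equation** (Corollary 3). This includes the $L_1$ method of [1] when its line search parameters are close to one.
- **Strong convexity restores avoidance** (Theorem 2). This holds on compact level sets, at nondegenerate saddle points, for a term of quadratic growth with sufficient weight. No differentiability of $\psi$ is needed, so the steps can remain sparse. Among the $L_p$ norms on $\mathbb{R}^n$, $n\ge4$, exactly those with $1<p\le2$ avoid nondegenerate saddle points for all small step sizes (Theorem 3).

Section 2 states the methods. Section 3 constructs bounded orbits of a limit system, and Section 4 derives convergence to saddle points from them. Section 5 proves the avoidance theorem and the classification of the $L_p$ norms. Section 6 lists the remaining questions.

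Throughout, $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm. The norm with unit ball $K$ is written $\|\cdot\|_K$, and its dual is $\|g\|_{K^\circ}:=\max_{w\in K}g^\top w$. A stationary point of $f$ is a *strict saddle point* if its Hessian has a negative eigenvalue. It is a *nondegenerate saddle point* if the Hessian is also nonsingular. Null sets refer to Lebesgue measure.

## 2. Methods with Generalized Regularization Terms

Let $f:\mathbb{R}^n\to\mathbb{R}$ be twice continuously differentiable, and let $B(x)$ be symmetric and positive semidefinite. We use the subproblem

$$\underset{d\in\mathbb{R}^n}{\text{minimize}}\quad \nabla f(x^k)^\top d+\frac12d^\top B(x^k)d+\frac\mu2\psi(d), \tag{3}$$

where $\psi$ is convex and, for some $0<\gamma_1\le\gamma_2$,

$$\gamma_1\|d\|^2\le\psi(d)\le\gamma_2\|d\|^2\qquad\text{for all }d. \tag{4}$$

**Algorithm 1**

1. Choose $\mu>0$ and $x^0\in\mathbb{R}^n$, and put $k:=0$.
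2. Stop if $\nabla f(x^k)=0$.
3. Compute a solution $d^k$ of (3), and put $x^{k+1}:=x^k+d^k$.
4. Increase $k$ by one and return to Step 2.

For $f=\phi$ and $B=F'^\top F'$, this is the LMM (2) with $\mu_k=\mu$. For $B=O$ and $\psi=\|\cdot\|_K^2$, it is steepest descent,

$$x^{k+1}=x^k-\eta_k\|\nabla f(x^k)\|_{K^\circ}\,w^k,\qquad w^k\in\operatorname*{argmax}_{w\in K}\nabla f(x^k)^\top w, \tag{5}$$

with $\eta_k=1/\mu$. We also allow variable step sizes $\eta_k$ in (5).

**Assumption 1.** *The dimension $n$ is at least four, $K$ is a polytope, and each $w^k$ in (5) is a vertex of $K$.*

Any maximizing vertex may be chosen. For the $L_1$ norm, this means that one coordinate with a largest absolute partial derivative is updated.

## 3. Bounded Orbits of a Limit System

Suppose that Assumption 1 holds. If $\nabla f(x^k)$ is almost normal to a facet $P$ of $K$, then $w^k$ is a vertex of $P$. In Section 4 we magnify the deviation of $x^k$ from a ray through the saddle point. This gives a small perturbation of the system

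$$z^{k+1}=z^k-(w^k-\hat x),\qquad w^k\in\operatorname*{argmax}_{w\in P}w^\top Az^k .$$

For positive definite $A$, this system is known as error diffusion or herding [13, 14]. We construct an *indefinite* $A$ for which some orbits remain bounded under all small perturbations. These orbits repeat a cycle of many steps using vertices of one facet of $P$, followed by one step that resets the cycle.

Iteration (5) is invariant under linear changes of coordinates. We may therefore use coordinates $x=(r,h,y)\in\mathbb{R}\times\mathbb{R}\times\mathbb{R}^{n-2}$ such that

$$K\subset\{r\le1\},\qquad P=K\cap\{r=1\}\subset\{h\ge0\},\qquad P\cap\{h=0\}=\{(1,0)\}\times R,$$

where $R$ is a polytope of dimension $n-2\ge2$. The vertices of $P$ are written $w=(1,h,v)$.

### 3.1. Construction of the Cycle

**Lemma 1.** *There exist $\theta^*,b\in\mathbb{R}^{n-2}$ and distinct vertices $v_0,\dots,v_\ell$ of $R$, with $\ell\ge2$, that have the following properties. Here $e_j:=v_j-v_{j-1}$ and $\rho_j(\theta):=-\theta^\top e_j/b^\top e_j$.*

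(i) *The vectors $e_1,\dots,e_\ell$ span $\mathbb{R}^{n-2}$, all $b^\top e_j$ are positive, and $\rho_1(\theta^*)<\dots<\rho_\ell(\theta^*)<0$.*

(ii) *As $\rho$ increases over $\mathbb{R}$, the maximizer of $(\theta^*+\rho b)^\top v$ over $R$ runs through $v_0,\dots,v_\ell$. It is unique except at $\rho=\rho_j(\theta^*)$, where the maximizing vertices are exactly $v_{j-1}$ and $v_j$.*

(iii) *The numbers $\theta^{*\top}(v_\ell-v)/h$, where $(1,h,v)$ ranges over the vertices of $P$ with $h>0$, are distinct.*

*Proof.* Let $G$ be a face of $R$ of dimension $j$. We claim that there are $\theta,b$ and $t_0<\dots<t_j$ such that the functions $(\theta+t_ib)^\top v$ have unique, affinely independent maximizers over $G$.

This is trivial for $j=0$. Suppose that it holds for a facet $G'$ of $G$, and let $G'$ be the set of maximizers of $c^\top v$ over $G$. Put $t_j:=t_{j-1}+2$, and add $C(t_{j-1}+1-t)c$ to the line $\theta+tb$. For large $C$, the maximizers over $G$ at $t_0,\dots,t_{j-1}$ are the previous ones, whereas those at $t_j$ lie outside the affine hull of $G'$. A small perturbation makes the last maximizer unique. This proves the claim.

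Apply the claim to $G=R$. Three distinct vertices are never collinear, so the vectors at which they tie form a subspace of codimension two. After a small perturbation, the line misses all these subspaces, and $b^\top v$ takes distinct values at distinct vertices. Let $v_0,\dots,v_\ell$ be the successive maximizers along the line, and choose $\theta^*$ on the line beyond the last tie. Then (i) and (ii) hold, and they persist under small changes of $\theta^*$.

Finally, the vectors $(v_\ell-v)/h$ in (iii) are distinct, again because no three vertices are collinear. A small change of $\theta^*$ therefore gives (iii). $\square$

Let $w_*=(1,h_*,v_*)$ give the smallest number in Lemma 1 (iii), and rescale the coordinate $h$ so that $h_*=1$. Denote the smallest number by $\tau_0$. Fix $a>0$ such that all the other numbers are at least $\tau_0+2a$.

For parameters $D>-\rho_1(\theta^*)$ and $s_0>0$, put $\rho_0:=-D$, $\rho_{\ell+1}:=0$, and

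$$s(v):=s_0+b^\top(v_\ell-v),\qquad T_j(\theta):=\frac{\rho_{j+1}(\theta)-\rho_j(\theta)}{s(v_j)},\qquad \bar v:=\frac{\sum_{j=0}^\ell T_j(\theta^*)v_j}{\sum_{j=0}^\ell T_j(\theta^*)}.$$

By Lemma 1 (ii), $v_\ell$ maximizes $b^\top v$ over $R$. Hence $s(v)\ge s_0$ on $R$. The number $T_j(\theta)$ will be the time for which $v_j$ is used in one cycle.

Each $T_j$ is affine. With $u_j:=(v_j-\bar v)/s(v_j)$, we thus have

$$\sum_{j=0}^\ell T_j(\theta)(v_j-\bar v)=M(\theta-\theta^*),\qquad M:=\sum_{j=1}^\ell\frac{(u_j-u_{j-1})e_j^\top}{b^\top e_j}. \tag{6}$$

The maximizer of a linear function depends monotonically on that function. The key point is that the total (6) over a cycle need not be monotone in $\theta$.

**Lemma 2.** *The parameters can be chosen so that $Ds_0\le a/4$, the matrix $M$ is nonsingular, and $\xi^\top M\xi<0$ for some $\xi$.*

*Proof.* Fix $D$ and let $s_0\to0$. Then $T_\ell(\theta^*)\to\infty$ while the other $T_j(\theta^*)$ remain bounded. Hence $\bar v\to v_\ell$ and

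$$u_j\to\frac{v_j-v_\ell}{b^\top(v_\ell-v_j)}\qquad(j<\ell).$$

These limits do not depend on $D$. Evaluating (6) at $\theta^*$ gives

$$|\rho_\ell(\theta^*)|\,u_\ell=-\bigl(\rho_1(\theta^*)+D\bigr)u_0-\sum_{j=1}^{\ell-1}\bigl(\rho_{j+1}(\theta^*)-\rho_j(\theta^*)\bigr)u_j .$$

Consequently,

$$M\to M_0+cD\,(v_\ell-v_0)e_\ell^\top,$$

where $M_0$ and $c>0$ are independent of $D$.

The vertices $v_0,v_{\ell-1},v_\ell$ are not collinear, so $v_\ell-v_0$ and $e_\ell$ are linearly independent. Choose $\xi$ with $\xi^\top(v_\ell-v_0)=1$ and $\xi^\top e_\ell=-1$. For a sufficiently large fixed $D$, we obtain $\xi^\top M\xi<0$ for all small $s_0$.

For this $D$, the determinant of $M$ is a rational function of $s_0$. As $s_0\to\infty$,

$$s_0M\to\sum_{j=1}^\ell\frac{e_je_j^\top}{b^\top e_j},$$

which is positive definite by Lemma 1 (i). Thus $\det M$ has only finitely many zeros, and every sufficiently small $s_0$ has the required properties. $\square$

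We fix these parameters. The next lemma uses the theorem of Fisher and Fuller [15], in the form given by Ballantine [16]: *if all leading principal minors of a real matrix $G$ are positive, then there is a positive diagonal matrix $\Delta$ such that the eigenvalues of $\Delta G$ are positive and simple.*

**Lemma 3.** *There is a nonsingular symmetric matrix $E$ with a negative eigenvalue such that the eigenvalues of $EM$ are positive and simple.*

*Proof.* We first show that, for each $1\le j\le n-2$, the bilinear form of $M$ is nondegenerate and not skew on some subspace of dimension $j$. For $j=n-2$, this follows from Lemma 2.

Suppose that it holds for some $j\ge2$, and let $G$ be the matrix of the restricted form. The further restriction to a hyperplane $\{c^\top x=0\}$ is degenerate exactly when $c^\top G^{-1}c=0$. Since $G^{-1}$ is not skew, this restriction is nondegenerate for a dense set of $c$. It is not skew for a nonempty open set of $c$. The assertion follows for $j-1$.

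Therefore each leading principal minor of $Z^\top MZ$ is a nonzero polynomial in the square matrix $Z$. Choose $Z$ such that none of these minors vanishes and its first column is close to $\xi$. Then $Z$ is nonsingular and $(Z^\top MZ)_{11}<0$.

Take a diagonal sign matrix $S$ such that $SZ^\top MZ$ has positive leading principal minors. Necessarily $S_{11}=-1$. Let $\Delta$ be given by the quoted theorem, and put $E:=Z\Delta SZ^\top$. Then $E$ is nonsingular and has a negative eigenvalue, and $EM$ is similar to $\Delta SZ^\top MZ$. $\square$

### 3.2. Stability of the Cycle

Let $W:=\{x\in\mathbb{R}^n\mid r=0\}$.

**Lemma 4.** *There exist a symmetric matrix $A$, a point $\hat x$ with first coordinate one, a point $z^\circ\in W$, and constants $\varepsilon_1,C_1>0$ with the following properties.*

(i) *The matrix $A$ has a negative eigenvalue, and its kernel is spanned by $\hat x$.*

(ii) *Let $\{z^k\}\subset W$ be a finite or infinite sequence with $\|z^0-z^\circ\|\le\varepsilon_1$. Suppose that for each step there is a vertex $w^k$ of $P$ such that*

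$$(w^k)^\top Az^k\ge\max_{w\in P}w^\top Az^k-\varepsilon_1,\qquad \|z^{k+1}-z^k+w^k-\hat x\|\le\varepsilon_1. \tag{7}$$

*Then $\|z^k\|\le C_1$ for all $k$.*

*Proof.* Let $\kappa>0$ be small, and put $\delta:=\kappa^2$. The constants in $O(\cdot)$ below are independent of $\kappa$ and of the sequence.

*Step 1: Definition of $A$.* For $x=(r,h,y)$, let

$$\lambda(x):=\frac D\delta h+b^\top y-(s_0+b^\top v_\ell)r,\qquad Y(x):=y-r\bar v,$$

and define $A$ by

$$x^\top Ax:=\lambda(x)^2+\kappa\,Y(x)^\top E\,Y(x).$$

The functions $(r,\lambda,Y)$ are linear coordinates on $\mathbb{R}^n$. Let $\hat x$ be the point at which they equal $(1,0,0)$. Then (i) holds.

On $W$ we use the coordinates $\rho:=\delta\lambda(z)$ and $\theta:=\delta\kappa EY(z)$. For a vertex $w=(1,h,v)$, we have $\lambda(w)=Dh/\delta-s(v)$. Hence, up to a term independent of $w$, the number $\delta\,w^\top Az$ equals the score

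$$(\theta+\rho b)^\top v+\tau h,\qquad\text{where }\tau:=D\rho/\delta. \tag{8}$$

Take $\varepsilon_1$ sufficiently small, depending on $\kappa$. Then (7) implies that the selected vertex maximizes (8) up to an error $\delta$, and that the next state satisfies

$$\rho^+=\rho+\delta s(v)-Dh+O(\delta^2),\qquad \theta^+=\theta-\delta\kappa E(v-\bar v)+O(\delta^2). \tag{9}$$

*Step 2: Starting states.* There are a closed ball $\mathcal N$ centered at $\theta^*$ and a number $c_0>0$, both independent of $\kappa$, with the following properties.

(a) For $\theta\in\mathcal N$, we have $\rho_0<\rho_1(\theta)<\dots<\rho_{\ell+1}$. Moreover, $v_j$ is the unique maximizer of $(\theta+\rho b)^\top v$ over $R$ when $\rho_j(\theta)<\rho<\rho_{j+1}(\theta)$.

(b) For $\gamma\in\mathcal N$ and $\tau\le\tau_0+a$, a vertex of $P$ that maximizes $\gamma^\top v+\tau h$ up to an error $c_0$ is either $(1,0,v_\ell)$ or $w_*$. It is the former if $\tau\le\tau_0-a/2$ and the latter if $\tau\ge\tau_0+a/2$.

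Property (a) follows from Lemma 1 (i), (ii) and continuity. For (b), consider first $\gamma=\theta^*$. The score of $w_*$ minus that of $(1,0,v_\ell)$ is $\tau-\tau_0$. Every other vertex with $h>0$ scores at least $ah$ less than $(1,0,v_\ell)$. Every other vertex with $h=0$ scores a fixed positive amount less. These margins persist for $\gamma$ near $\theta^*$.

By Lemma 3, $EM$ has a real eigenbasis. Let $|\cdot|$ be the Euclidean norm in that basis. For some $c_1>0$ and all small $\kappa$,

$$|(I-\kappa EM)u|\le(1-c_1\kappa)|u|\qquad\text{for all }u. \tag{10}$$

Fix $c_2>0$ such that $\mathcal E:=\{\theta\mid|\theta-\theta^*|\le c_2\}$ lies in the interior of $\mathcal N$. Call $(\rho,\theta)$ a *starting state* if $|\rho+D|\le\kappa$ and $\theta\in\mathcal E$. Let $z^\circ$ correspond to $(-D,\theta^*)$. For small $\varepsilon_1$, the point $z^0$ is a starting state.

It remains to show that the sequence passes from a starting state $(\rho^0,\theta^0)$ to another starting state, unless it ends earlier, and stays in a fixed bounded set meanwhile.

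*Step 3: The reset.* Each step with $h=0$ increases $\rho$ by at least $\delta s_0/2$. As long as only such steps have occurred and $\rho\le1$, their number is therefore $O(1/\delta)$. By (9),

$$\theta=\theta^0+O(\kappa) \tag{11}$$

during these steps.

If $\rho\le-\kappa$, then $\tau\le-D/\kappa$, while the first term of (8) is bounded. Thus the selected vertex has $h=0$, and the step ends at $\rho^+\le-\kappa/2$.

If $\rho>-\kappa$ and $\tau\le\tau_0+a$, then $\theta+\rho b\in\mathcal N$ by (11), so (b) applies. The vertex $(1,0,v_\ell)$ can be selected only when $\tau<\tau_0+a/2$. It increases $\tau$ by $Ds_0+O(\delta)\le a/2$.

Hence $\tau\le\tau_0+a$ holds until a vertex with $h>0$ is selected. That vertex is $w_*$, and it is selected when $|\tau-\tau_0|\le a$. At this moment $\rho=O(\delta)$. Since $h_*=1$, the next state $(\rho^1,\theta^1)$ satisfies $|\rho^1+D|=O(\delta)\le\kappa$.

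*Step 4: The change of $\theta$.* By (11), each vertex selected before the reset maximizes $(\theta^0+\rho b)^\top v$ over $R$ up to an error $O(\kappa)$. On $[\rho_j(\theta^0),\rho_{j+1}(\theta^0)]$, consider the function

$$\rho\mapsto\min_{v\ne v_j}(\theta^0+\rho b)^\top(v_j-v),$$

where $v$ ranges over the other vertices of $R$. It is concave and nonnegative. By (a) and compactness, its value at the midpoint has a positive lower bound independent of $\theta^0$. It is therefore at least a fixed multiple of the distance from $\rho$ to the endpoints.

It follows that, for a fixed large $C$, the vertex $v_j$ is selected whenever

$$\rho_j(\theta^0)+C\kappa\le\rho\le\rho_{j+1}(\theta^0)-C\kappa .$$

By (9), there are $(T_j(\theta^0)+O(\kappa))/\delta$ such steps. The remaining steps, including the reset, number $O(\kappa/\delta)$. Summing (9) over the cycle and using (6), we obtain

$$\theta^1-\theta^*=(I-\kappa EM)(\theta^0-\theta^*)+O(\kappa^2).$$

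Inequality (10) gives $|\theta^1-\theta^*|\le(1-c_1\kappa)c_2+O(\kappa^2)\le c_2$ for small $\kappa$. Thus $(\rho^1,\theta^1)$ is a starting state. Throughout the cycle, $|\rho|\le D+1$ and $\theta\in\mathcal N$. Fixing $\kappa$ and then $\varepsilon_1$ proves (ii). $\square$

## 4. Convergence to Saddle Points

### 4.1. Steepest Descent

**Theorem 1.** *Suppose that Assumption 1 holds. There exist $\varepsilon\in(0,1/8)$ and a nonempty open set $\mathcal H$ of nonsingular indefinite symmetric matrices, depending only on $K$, with the following property.*

*Let $f$ be twice continuously differentiable, with $\nabla f(\bar x)=0$ and $\nabla^2f(\bar x)\in\mathcal H$. Let $0<\eta\le\varepsilon$, and let $V$ be a neighborhood of $\bar x$. Then there is a nonempty open set $U\subset V$ such that every sequence (5) with*

$$x^0\in U,\qquad|\eta_k/\eta-1|\le\varepsilon\quad\text{for all }k$$

*stays in $V$ and converges R-linearly to $\bar x$. Its vertices satisfy*

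$$|(w^k)^\top\nabla^2f(\bar x)w^k-1|\le\varepsilon/4. \tag{12}$$

*If $f$ is quadratic and $V=\mathbb{R}^n$, then $U-\bar x$ can be taken to be a cone.*

*Proof.* Assume that $\bar x=0$. We use the objects of Lemma 4 and put $\nu:=(1,0,0)$. In this proof $z$ ranges over $\{z\in W\mid\|z\|\le C_1\}$.

Choose $\varepsilon\in(0,1/8)$ so small that

$$\left\|\frac{z-t(w-\tilde x)}{1-\eta t}-(z-w+\hat x)\right\|\le\varepsilon_1 \tag{13}$$

whenever $w\in P$, $|t-1|\le3\varepsilon$, $0<\eta\le\varepsilon$ and $\|\tilde x-\hat x\|\le\varepsilon$. Next choose $\varepsilon_2>0$ such that, if $\|g-\nu\|\le\varepsilon_2$, then all maximizers of $g^\top w$ over $K$ lie in $P$ and $|\|g\|_{K^\circ}-1|\le\varepsilon$.

For $\omega>0$, put $H_\omega:=\nu\nu^\top+\omega A$. By Lemma 4 (i), this matrix is nonsingular and indefinite. It satisfies $H_\omega\hat x=\nu$ and $H_\omega z=\omega Az$. For $H$ near $H_\omega$, define

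$$c_H:=(\nu^\top H^{-1}\nu)^{-1},\qquad\hat x_H:=c_HH^{-1}\nu .$$

Then $\nu^\top\hat x_H=1$ and $H\hat x_H=c_H\nu$. Moreover, $(c_H,\hat x_H)\to(1,\hat x)$ as $H\to H_\omega$.

Choose first $\omega$ and then an open neighborhood $\mathcal H$ of $H_\omega$ sufficiently small. Every $H\in\mathcal H$ is then nonsingular and indefinite and satisfies, for $w\in P$ and $0<\eta\le\varepsilon$,

$$\begin{aligned}
\|\hat x_H-\hat x\|&\le\varepsilon,&\|(c_H-1)\nu+\eta Hz\|&\le\varepsilon_2/2,\\
|w^\top Hw-1|&\le\varepsilon/4,&|w^\top(H-H_\omega)z|&\le\omega\varepsilon_1/4 .
\end{aligned} \tag{14}$$

Now fix $f$ and $\eta$, and let $H:=\nabla^2f(0)$. At a point $x=r(\hat x_H+\eta z)$ with $r>0$, we have

$$\nabla f(x)=r\,(c_H\nu+\eta Hz+\eta e), \tag{15}$$

where $e\to0$ as $r\to0$, uniformly in $z$. Choose $r_0>0$ such that $0<r<r_0$ implies $x\in V$, $\|\eta e\|\le\varepsilon_2/2$, and $|w^\top e|\le\omega\varepsilon_1/4$ for $w\in P$. Define the open set

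$$U:=\{r(\hat x_H+\eta z^0)\mid0<r<r_0,\ z^0\in W,\ \|z^0-z^\circ\|<\varepsilon_1\}.$$

We show by induction that $x^k=r_k(\hat x_H+\eta z^k)$, where $0<r_k<r_0$ and $z^0,\dots,z^k$ satisfy (7). Suppose that this holds for $k$. Lemma 4 gives $\|z^k\|\le C_1$.

By (14) and (15), the vertex $w^k$ belongs to $P$ and maximizes $w^\top(Hz^k+e)$ over $P$. This function differs from $\omega w^\top Az^k$ by at most $\omega\varepsilon_1/2$. Hence the first inequality in (7) holds.

We also have $\eta_k\|\nabla f(x^k)\|_{K^\circ}=r_k\eta t_k$ with $|t_k-1|\le3\varepsilon$. Substitution in (5) gives

$$r_{k+1}=(1-\eta t_k)r_k,\qquad z^{k+1}=\frac{z^k-t_k(w^k-\hat x_H)}{1-\eta t_k}.$$

The second inequality in (7) follows from (13), which completes the induction.

Thus $\{z^k\}$ is bounded and $0<r_{k+1}\le(1-\eta/2)r_k$, so $x^k\to0$ R-linearly. Inequality (12) follows from (14). If $f$ is quadratic and $V=\mathbb{R}^n$, then $e=0$ and we may take $r_0=\infty$. $\square$

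**Remark 1.** Polytopes approximate the Euclidean ball. Hence Theorem 1 applies to regularization terms for which $\gamma_2/\gamma_1$ in (4) is arbitrarily close to one.

In high dimensions, the attracted set can contain almost all of the Gaussian measure. For a quadratic $f$, the standard step size of greedy coordinate descent is $1/L$, where $L:=\max_{i,j}|(\nabla^2f)_{ij}|$.

**Corollary 1.** *For every $\beta<1$, there exist $n$ and an indefinite quadratic form $f$ on $\mathbb{R}^n$, of rank five, with the following property. Greedy coordinate descent with step size $1/L$ and a standard Gaussian initial point converges to a strict saddle point with probability at least $\beta$.*

*Proof.* Apply Theorem 1 to the $L_1$ norm on $\mathbb{R}^4$ and $q(y)=\frac12y^\top Hy$ with $H\in\mathcal H$. Fix $\eta\le\min\{\varepsilon,1/\max_{i,j}|H_{ij}|\}$. Take a point $y^\circ$ in the open cone $U$ with $\|y^\circ\|_1=1/2$, and define

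$$\pi x:=(x_1,\dots,x_4)+\Bigl(\sum_{i=6}^nx_i\Bigr)y^\circ,\qquad f(x):=q(\pi x)+\frac{x_5^2}{2\eta}.$$

Then $L=1/\eta$. The coordinates $i\ge6$ are never selected, since $|\partial_if|\le\frac12\|\nabla q(\pi x)\|_\infty$. Selecting coordinate five sets it to zero permanently. Every other step is a step of (5) for $q$ at $\pi x$.

Suppose that $\pi x^0\in U\cup(-U)$. Then $\pi x^k\to0$ by Theorem 1 and symmetry, and a nonzero fifth coordinate is eventually selected. Hence $x^k$ converges to a stationary point, which is a strict saddle point.

Finally, $\pi x^0/\sum_{i\ge6}x_i^0\to y^\circ$ in probability as $n\to\infty$. The probability that $\pi x^0\in U\cup(-U)$ therefore tends to one. $\square$

The next result needs no rule for breaking ties.

**Corollary 2.** *Suppose that a surjective linear map $\pi:\mathbb{R}^n\to\mathbb{R}^4$ maps $K$ onto a polytope. Then there is a quadratic form $f$ such that, for every sufficiently small constant step size, iteration (5) converges to strict saddle points from a set of positive measure. This applies to the operator and nuclear norms of matrices with at least four rows and four columns.*

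*Proof.* Take $q(y)=\frac12y^\top Hy$ from Theorem 1 for the unit ball $\pi(K)$, and put $f:=q\circ\pi$. Then $y^k:=\pi x^k$ satisfies (5) for $q$ and $\pi(K)$.

Let $y^0\in U$. Until a tie occurs, each step is one of finitely many linear maps $y\mapsto y-\eta(w^\top Hy)w$. These maps are invertible by (12). Ties lie on finitely many hyperplanes, so they occur only for $y^0$ in a countable union of hyperplanes.

For every other $y^0\in U$, Theorem 1 shows that $y^k\to0$ R-linearly. The steps of $\{x^k\}$ are then summable. Its limit belongs to $\ker\pi$, which consists of strict saddle points.

For matrices, let $\pi$ extract the first four diagonal entries. The image of the unit ball is the cube for the operator norm and the $L_1$ ball for the nuclear norm. $\square$

### 4.2. Levenberg-Marquardt Methods

For $\psi=\|\cdot\|_K$, the method of [1] solves (2) with

$$\mu_k=\min\{\|F(x^k)\|^{1+\delta},\ \|\nabla\phi(x^k)\|/M_\psi\}.$$

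Here $\delta\in[1,2]$, and $M_\psi$ bounds the Euclidean norms of the subgradients of $\psi$. It then puts $x^{k+1}=x^k+\beta^jd^k$, where $j\ge0$ is the smallest integer with

$$\phi(x^k+\beta^jd^k)-\phi(x^k)\le\alpha\beta^j\nabla\phi(x^k)^\top d^k. \tag{16}$$

For one equation, the subproblem has a solution proportional to a vertex of $K$, as the next proof shows. In accordance with Assumption 1, such a solution is chosen.

**Corollary 3.** *Let $K$, $\varepsilon$ and $H\in\mathcal H$ be as in Theorem 1, and let*

$$F(x):=1+\tfrac12x^\top Hx .$$

*Equation (1) is solvable, and $F'$ is nonzero at every solution. Nevertheless, each of the following methods converges from a nonempty open set to the origin, which is a nondegenerate saddle point of $\phi$:*

(i) *the LMM in Algorithm 1 with $\psi=\|\cdot\|_K^2$ and any $\mu\ge1/\varepsilon$;*

(ii) *the method of [1] with $\psi=\|\cdot\|_K$ and any $\alpha,\beta\in[1-\varepsilon/4,1)$.*

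*Proof.* The assertions about $F$ and the origin hold because $H=\nabla^2\phi(0)$ is nonsingular and indefinite.

Consider a point $x\ne0$ near the origin, and write $F:=F(x)>0$, $g:=Hx$ and $G:=\|g\|_{K^\circ}$. The subproblem minimizes $(F+g^\top d)^2+\mu_k\psi(d)$. Its solutions have the form $d=-t_0w$, where $w$ maximizes $g^\top w$ over $K$. Both methods are therefore instances of (5) with $f=F$.

It remains to check the step sizes. We may do so inductively, because a finite sequence with admissible step sizes can be continued with $\eta_k=\eta$. Thus we may assume that $x\in V$ and that (12) holds for $w$.

Case (i): We have $t_0=FG/(\mu+G^2)$, so $\eta_k=F/(\mu+G^2)$. This is admissible for $\eta=1/\mu$ if $V$ is small.

Case (ii): The vector $g/G$ is a subgradient of $\psi$ at zero, so $\|g\|\le M_\psi G$. Hence $\mu_k\le FG$ and

$$t_0=\frac{FG-\mu_k/2}{G^2}\ge\frac F{2G}.$$

Put $\eta:=2(1-\alpha)$ and $c:=w^\top Hw$. A step $-tw$ changes $F$ by $\Delta=-tG+ct^2/2$. Condition (16) reads

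$$F\Delta+\Delta^2/2\le-\alpha tFG .$$

It fails if $t>\eta G/c$. It holds if $t\le\eta G/(c+G^2/F)$, because then $|\Delta|\le tG$.

Choose $V$ so that $G^2/F\le\varepsilon/4$. Then the first trial step $t_0$ is rejected, and

$$\frac\beta{c+G^2/F}\le\frac{\eta_k}\eta\le\frac1c .$$

Together with (12), this gives $|\eta_k/\eta-1|\le\varepsilon$. $\square$

## 5. Avoidance of Saddle Points

### 5.1. Strongly Convex Regularization Terms

We return to Algorithm 1 in an arbitrary dimension. In particular, the LMM may now have any number of equations.

**Assumption 2.**

(1) *The Hessian of $f$ is locally Hölder continuous, $B$ is continuously differentiable, and $\Omega=\{x\mid f(x)\le f_0\}$ is compact.*

(2) *The number $\Lambda>0$ bounds the norms of $\nabla f$, $\nabla^2f$, $B$ and $B'$ on $\{x\mid\operatorname{dist}(x,\Omega)\le1\}$.*

(3) *The function $\psi-\sigma\|\cdot\|^2$ is convex for some $\sigma>0$, and $\bar\mu:=\mu\sigma\ge4\Lambda$.*

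Let $d(x)$ be the unique solution of (3) at $x$, and put $\mathcal T(x):=x+d(x)$.

**Lemma 5.** *Suppose that Assumption 2 holds. For $x\in\Omega$,*

$$f(\mathcal T(x))\le f(x)-\frac{\bar\mu}2\|d(x)\|^2,\qquad\|\nabla f(x)\|\le(\Lambda+2\mu\gamma_2)\|d(x)\|. \tag{17}$$

*For $x,y\in\Omega$ with $\|x-y\|\le1$, the vector $\Delta:=d(x)-d(y)$ satisfies*

$$\bar\mu\|\Delta\|^2\le-(\nabla f(x)-\nabla f(y))^\top\Delta+\Lambda\|d(y)\|\,\|x-y\|\,\|\Delta\|. \tag{18}$$

*Moreover, $\mathcal T:\Omega\to\Omega$ is continuous, and its preimages of null sets are null.*

*Proof.* The optimality condition is $-\nabla f(x)-B(x)d(x)\in\frac\mu2\partial\psi(d(x))$. The map $\frac\mu2\partial\psi$ is strongly monotone with modulus $\bar\mu$, and $0\in\partial\psi(0)$. Hence $\nabla f(x)^\top d(x)\le-\bar\mu\|d(x)\|^2$ and $\|d(x)\|\le1/4$. Taylor's formula gives the first inequality in (17).

Convexity and (4) imply that every subgradient of $\psi$ at $d$ has norm at most $4\gamma_2\|d\|$. This gives the second inequality in (17).

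Comparing the optimality conditions at $x$ and $y$ and using $\Delta^\top B(x)\Delta\ge0$ gives (18). In particular, $\|\Delta\|\le\|x-y\|/2$. Thus $\mathcal T$ is bi-Lipschitz on every subset of $\Omega$ of diameter at most one, which proves the last assertion. $\square$

The map $\mathcal T$ need not be differentiable at a saddle point. We therefore adapt the invariant cone argument of stable manifold theory so that it uses only (18).

**Lemma 6.** *Suppose that Assumption 2 holds. Let $Z$ be a closed ball of radius at most $1/4$. Suppose that $e^\top\nabla^2f(x)e\le-a\|e\|^2$ on $Z$, where $e\ne0$ and $a>0$. For every $q\in(0,1)$, there is $\epsilon>0$ such that the following set is null:*

$$S:=\{x\in\Omega\mid\text{some stationary }\bar x\in Z\text{ satisfies }\|\mathcal T^k(x)-\bar x\|\le\epsilon q^k\text{ for all }k\ge0\}.$$

*Proof.* The set $S$ is closed. By Fubini's theorem, it suffices to show that every line parallel to $e$ meets it in at most one point.

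Let $\epsilon\le1/4$, and suppose that $x^0,y^0\in S$ differ by a nonzero multiple of $e$. Denote their iterates by $x^k,y^k$ and their limits by $\bar x,\bar y$. Put

$$u^k:=x^k-y^k,\qquad\Delta^k:=u^{k+1}-u^k,\qquad\bar H:=\int_0^1\nabla^2f(\bar y+t(\bar x-\bar y))\,dt,$$

and $Q(u):=u^\top\bar Hu$. Then $Q(u^0)\le-a\|u^0\|^2$. Since $\bar H(\bar x-\bar y)=\nabla f(\bar x)-\nabla f(\bar y)=0$, we also have $Q(u^k)\to0$.

By (18) and Hölder continuity of the Hessian, there are $C>0$ and $\alpha\in(0,1]$, depending only on $f$, $\Omega$ and $\Lambda$, such that

$$\bar\mu\|\Delta^k\|^2\le-(\bar Hu^k)^\top\Delta^k+\epsilon_k\|u^k\|\,\|\Delta^k\|,\qquad\epsilon_k:=C(\epsilon q^k)^\alpha .$$

It follows that

$$\begin{aligned}
Q(u^{k+1})-Q(u^k)&\le-(2\bar\mu-\Lambda)\|\Delta^k\|^2+2\epsilon_k\|u^k\|\,\|\Delta^k\|\\
&\le-\bar\mu\|\Delta^k\|^2+\frac2{\bar\mu}\epsilon_k^2\|u^k\|^2 .
\end{aligned} \tag{19}$$

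The Cauchy–Schwarz inequality gives $\|u^k\|^2\le(k+1)(\|u^0\|^2+\sum_{j<k}\|\Delta^j\|^2)$. Choose $\epsilon$ so small that

$$\frac2{\bar\mu}\sum_{k=0}^\infty(k+1)\epsilon_k^2\le\min\{a/2,\bar\mu\}.$$

Summing (19) then yields $Q(u^k)\le-\frac a2\|u^0\|^2$ for all $k$. This contradicts $Q(u^k)\to0$. $\square$

We say that a stationary point $\bar x$ satisfies the Polyak–Łojasiewicz inequality if, for some $c>0$ and all $x$ near $\bar x$,

$$\|\nabla f(x)\|^2\ge c\,(f(x)-f(\bar x)). \tag{20}$$

This holds at every nondegenerate saddle point and at every stationary point of a quadratic function. It therefore holds at all the saddle points in Section 4.

**Theorem 2.** *Suppose that Assumption 2 holds. The set of $x^0\in\Omega$ from which Algorithm 1 converges to a strict saddle point satisfying (20) is null.*

*Proof.* Suppose that $x^k\to\bar x$, where $\bar x$ is such a point. By (17) and (20), the nonnegative numbers $f(x^k)-f(\bar x)$ eventually decrease at a geometric rate. By (17), the steps converge R-linearly to zero. Hence $\|x^k-\bar x\|=O(q^k)$ for some rational $q<1$.

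There are a ball $Z\ni\bar x$, a vector $e$ and a number $a$, all with rational data, that satisfy the hypotheses of Lemma 6. For large $k$, the point $x^k$ belongs to the corresponding null set $S$. Thus $x^0$ belongs to one of countably many sets $\mathcal T^{-k}(S)$, and each is null by Lemma 5. $\square$

**Remark 2.** The bound $\mu\sigma\ge4\Lambda$ does not involve $\gamma_2$. The $L_1$ method can therefore be repaired by taking

$$\psi(d)=\|d\|_1^2+\sigma\|d\|^2,\qquad\sigma=4\Lambda/\mu .$$

This modification tends to zero with the step size. For $B=O$, the optimality condition shows that only coordinates with $|\partial_if|>\|\nabla f\|_\infty/(1+\sigma)$ are updated.

### 5.2. Classification of the $L_p$ Norms

Call a norm *saddle avoiding* if the following holds for every $f$ with a locally Hölder continuous Hessian and every compact level set $\Omega$ of $f$. For all sufficiently small constant step sizes, the initial points in $\Omega$ from which (5) can converge to a nondegenerate saddle point form a null set.

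**Theorem 3.** *Let $n\ge4$ and $1\le p\le\infty$. The $L_p$ norm on $\mathbb{R}^n$ is saddle avoiding if and only if $1<p\le2$.*

*Proof.* We distinguish three cases.

Case (i): $1<p\le2$. The function $\|\cdot\|_p^2-(p-1)\|\cdot\|^2$ is convex, by the uniform convexity inequality in [17] and $\|\cdot\|_p\ge\|\cdot\|$. Hence Theorem 2 applies for all large $\mu$.

Case (ii): $p\in\{1,\infty\}$. Apply Theorem 1 to $f(x)=\frac12x^\top Hx+\|x\|^4$ with $H\in\mathcal H$ and $V=\Omega=\{f\le1\}$.

Case (iii): $2<p<\infty$. We construct a function for which one step maps an open set into a hyperplane that is attracted to a saddle point. Let $p':=p/(p-1)$ and

$$G(u):=u(1+u^p)^{(2-p')/p'},\qquad\Gamma(u):=G^{-1}(u)^{p-1}\qquad(u\ge0).$$

The function $G$ is an increasing $C^2$ diffeomorphism of $[0,\infty)$ with $G'(0)=1$. Thus $\Gamma^{(i)}(u)=O(u^{p-1-i})$ on $(0,1]$ for $i=0,1,2$.

Let $\zeta$ be smooth, supported in $(1/2,2)$, and equal to one on $[1,3/2]$. Define $\varphi(t):=0$ for $t\le0$, and let

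$$\varphi'(t):=\sum_{j\ge1}\zeta(4^jt)\,\Gamma(jt)\qquad(t>0).$$

The summands have disjoint supports. On the $j$-th support,

$$\varphi''=O(j^{p-1}4^{-j(p-2)}),\qquad\varphi'''=O(j^{p-1}4^{-j(p-3)}).$$

Hence $\varphi$ is bounded and $\varphi''$ is Hölder continuous with every exponent below $\min\{1,p-2\}$.

For $y\in\mathbb{R}^{n-1}$, let $g(y)$ be the convolution of $\max\{\|y\|^2,y_1-1/8\}$ with a radial mollifier of small support. This function is smooth, convex and coercive. It equals $\|y\|^2$ plus a constant near zero. Its gradient is $(1,0,\dots,0)$ on a small ball $\mathcal B$ centered at $(1/2,0,\dots,0)$. Take a smooth function $\chi$ with values in $[0,1]$ that vanishes near zero and equals one on $\mathcal B$, and put

$$f(t,y):=g(y)+\chi(y)\varphi(t)-(1-\chi(y))t^2+\max\{|t|-1,0\}^4 .$$

Then $f$ is coercive, its Hessian is locally Hölder continuous, and the origin is a nondegenerate saddle point.

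Let $\eta=1/j$, $y\in\mathcal B$ and $1<4^jt<3/2$. The gradient at $(t,y)$ is $(\Gamma(jt),1,0,\dots,0)$. Step (5) therefore decreases $t$ by

$$\frac1j\bigl(1+\Gamma(jt)^{p'}\bigr)^{(2-p')/p'}\,\Gamma(jt)^{p'-1}=\frac1jG(G^{-1}(jt))=t .$$

The hyperplane $t=0$ is invariant, and on it (5) is steepest descent for $g$. The gradient of $g$ is Lipschitz continuous and vanishes only at zero. By the usual descent inequality, the iterates converge to the origin when $j$ is large. All these open sets of initial points lie in one compact level set, so the norm is not saddle avoiding. $\square$

## 6. Conclusions

We have shown that comparability with the Euclidean norm does not preserve saddle point avoidance. For every polyhedral norm in dimension at least four, a nondegenerate saddle point can attract an open set at every small step size. This persists under perturbations of the Hessian and small variations of the step size. On compact level sets, a strongly convex regularization term of sufficient weight prevents it and can still produce sparse steps.

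Several questions remain. We have not treated polyhedral norms in dimensions two and three, or sign and spectral methods with momentum or prescribed step lengths. Unlike those of Theorem 1, our examples for $2<p<\infty$ are tuned to a sequence of step sizes. We also do not know whether (20) can be removed from Theorem 2.
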